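# Maximal and Complete Strategy Templates for Stochastic Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *strategy template* describes many strategies at once by means of prohibited edges, co-live edges, and live-groups. The known templates for stochastic parity games come with no guarantee on how permissive they are. We give such guarantees. For Rabin objectives, which include parity, and for each of three criteria (almost-sure, positive, and optimal winning), we construct a conflict-free template that is *maximal*: no conflict-free template meeting the criterion allows a strictly larger set of paths or of strategies. It has at most as many live-groups as the controller has vertices, and is computed in polynomial time with an NP oracle. The problem is NP-hard already for non-stochastic co-Büchi games. For min-parity objectives with priorities in {1,2,3}, which include Büchi and co-Büchi, three memory states give *complete* templates. These capture exactly the strategies that remain almost-sure winning (resp. optimal) throughout the play. For priorities {0,1,2} no finite memory suffices in general, but one additional type of constraint restores completeness for all parity objectives. We also show that minimizing a conflict-free template is NP-complete.

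**Keywords:** stochastic game, parity game, Rabin game, strategy template, permissive controller

## 1. Introduction

Controller synthesis in an uncertain environment is commonly modeled as a *stochastic game* between a controller, an adversary, and chance. A single winning strategy solves the game, but it may become useless once an action fails or a requirement is added. A *strategy template* instead lists conditions on the controller's edges under which every strategy wins.

The usefulness of a template depends on how much it allows. A template that allows little more than one strategy is correct, yet leaves little room for adaptation. This work determines how permissive templates can be, and what it costs to compute the most permissive ones.

### 1.1. Related Works

Bernet et al. [7] constructed strategies for non-stochastic parity games that subsume all memoryless winning strategies. Klein et al. [8] used memory and fairness to build most general controllers, which capture all winning strategies, also in a non-stochastic setting. Dräger et al. [9] optimized penalty-based measures of permissiveness in stochastic games, without ω-regular objectives.

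The templates considered here are due to Anand et al. [2, 3], who observed that their construction misses winning strategies already in Büchi games. Templates capturing all winning strategies are known for safety objectives [2, 5] and, in a different format, for energy objectives [6].

Our starting point is the work of Phalakarn, Pruekprasert, and Hasuo [1] on almost-sure and positive winning templates for stochastic parity games. They name a most permissive winning template as the desired object but do not construct one, and they leave template minimization open. Baier et al. [4] recently combined these templates with numerical certificates to obtain quantitative guarantees. For the optimal winning probability, their certificates capture only optimal strategies, and at least one such strategy. Soundness for optimal winning is thus already available in that format. To our knowledge, neither maximality nor completeness has been established for templates in stochastic parity games.

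### 1.2. Contributions

1. Our main result (Theorem 16) constructs *maximal* conflict-free templates, in the unchanged syntax of [1], for almost-sure, positive, and optimal winning of stochastic Rabin games. They have at most one live-group per vertex of the controller, and can be required to retain all strategies of any given conflict-free winning template. The algorithm runs in polynomial time with an NP oracle. (Sect. 5)
2. The oracle cannot be removed unless P = NP, even for non-stochastic co-Büchi games (Theorem 17).
3. For almost-sure and optimal winning, we determine exactly which sets of priorities always admit *complete* conflict-free templates with finite memory (Theorems 20 and 21). With conditional co-live groups, all parity objectives admit them (Theorem 22). (Sect. 6)
4. We show that the minimization problem of [1] is NP-complete for conflict-free templates (Proposition 11).

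We also characterize the conflict-free winning templates for each criterion (Sect. 3). This reveals a flaw in the positive winning construction of [1], which our templates avoid.

## 2. Preliminaries

### 2.1. Stochastic Games

A *stochastic game* is a finite directed graph $G=(V,E)$ in which every vertex has a successor, with $V$ partitioned into vertices $V_\square$, $V_\bigcirc$, $V_\triangle$ of players Even, Odd, and Random. Each vertex of Random has a rational distribution giving positive probability to each successor. Let $\mathrm{out}(X)$ be the set of edges with tail in $X$, and $\mathrm{src}(F)$ the set of tails of edges in $F$. We put $E_\square=\mathrm{out}(V_\square)$, $k=|V_\square|$, and $m=|E|$.

Strategies $\sigma$ of Even and $\tau$ of Odd map histories to distributions over successors. With an initial vertex $v$, they induce a probability measure $\Pr_v^{\sigma,\tau}$ on infinite paths. The LTL modalities $\mathsf F$ and $\mathsf G$ mean "eventually" and "always".

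Throughout, $\varphi=\bigvee_j(\mathsf{GF}\,X_j\wedge\mathsf{FG}\,\neg Y_j)$ is a *Rabin objective*, with $X_j,Y_j\subseteq V$. A special case is the *parity objective* of $p:V\to\mathbb N$, which requires the least priority seen infinitely often to be even. Büchi and co-Büchi objectives correspond to priorities $\{2,3\}$ and $\{1,2\}$. Safety and reachability objectives become Büchi objectives once the unsafe or target vertices are made absorbing.

The *value* of $v$ is $\mathrm{val}(v)=\sup_\sigma\inf_\tau\Pr_v^{\sigma,\tau}[\varphi]$. At vertices of Even, Odd, and Random, it is respectively the maximum, minimum, and expectation of the values of the successors.

**Theorem 1** ([10, 11]). *Even has a pure memoryless strategy $\sigma^*$, and Odd has a strategy $\tau^*$, such that $\Pr_v^{\sigma^*,\tau}[\varphi]\ge \mathrm{val}(v)\ge\Pr_v^{\sigma,\tau^*}[\varphi]$ for all $v,\sigma,\tau$. The probabilities guaranteed by a given pure memoryless strategy of Even are computable in polynomial time.*

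Hence $\sigma^*$ and $\mathrm{val}$ are computable in polynomial time with an NP oracle, by maximizing the sum of the guaranteed probabilities with binary search. Even wins almost surely exactly from $W_\square=\mathrm{val}^{-1}(1)$, and with positive probability exactly outside $W_\bigcirc=\mathrm{val}^{-1}(0)$.

For $f\in\{\mathrm{val},\mathbf 1_{W_\square}\}$, let $P_f=\{(u,v)\in E_\square: f(v)<f(u)\}$. An edge $(u,v)\in P_f$ satisfies $f(u)=\mathrm{val}(u)>\mathrm{val}(v)$, so $\sigma^*$ uses no such edge.

**Lemma 2.** *If the play from $v$ under $(\sigma,\tau)$ almost surely avoids $P_f$, then $f$ is almost surely eventually constant along it, and $\Pr_v^{\sigma,\tau}[\mathsf{FG}(f>0)]\ge f(v)$.*

*Proof.* By the value equations, $f(v_0),f(v_1),\ldots$ is a submartingale with finite range in $[0,1]$. So it is almost surely eventually equal to its limit $Z$, and $f(v)\le\mathbb E[Z]\le\Pr[Z>0]$. ∎

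### 2.2. Loops and End Components

A *loop* is a non-empty set $S\subseteq E$ that forms a strongly connected graph on its vertex set $V(S)$. It is an *end component (EC)* if it contains all edges leaving its vertices of Random. The union of two loops (ECs) sharing a vertex is a loop (an EC). For a path $\pi$, let $\mathrm{Inf}(\pi)$ be the loop of edges used infinitely often. Every loop $S$ is $\mathrm{Inf}(\pi)$ for some path $\pi$ inside $S$. We call $S$ *losing* if such paths violate $\varphi$.

We use the following standard facts [13].

- Under any pair of strategies, $\mathrm{Inf}$ is almost surely an EC.
- If both players choose uniformly among the edges of an EC $S$, starting in $V(S)$, then $\mathrm{Inf}=S$ almost surely.
- Maximal ECs, and almost-sure reachability when the two players cooperate, are computable in polynomial time.

A loop $S$ *complies* with a pair $(Q,R)$ of edge sets if $S\cap Q\ne\emptyset$ implies $S\cap R\neq\emptyset$. For example, $S$ is losing iff it complies with all pairs $(\mathrm{out}(X_j),\mathrm{out}(Y_j))$. The next lemma is the usual Streett emptiness test [14].

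**Lemma 3.** *Given $K\subseteq E$ and a list of pairs, the maximal loops (resp. ECs) inside $K$ that comply with all pairs are vertex-disjoint and computable in polynomial time.*

*Proof.* Compliance is preserved by unions, which gives disjointness. Decompose $K$ into maximal loops (ECs). If one of them, $N$, does not comply with a pair $(Q,R)$, delete $N\cap Q$ from $K$ and repeat. No compliant loop (EC) loses an edge. ∎

### 2.3. Strategy Templates

**Definition 4** ([1, 2]). A *template* is $T=(P,\mathbb L,C)$, with *prohibited edges* $P\subseteq E_\square$, *live-groups* $\mathbb L\subseteq 2^{E_\square}$, and *co-live edges* $C\subseteq E_\square$. A path satisfies $\psi_T$ if

- it uses no edge of $P$,
- it uses edges of $C$ finitely often, and
- for each $L\in\mathbb L$, it uses $L$ infinitely often if it visits $\mathrm{src}(L)$ infinitely often.

Let $A_T=E_\square\setminus(P\cup C)$. The template is *conflict-free* if every vertex of Even has an edge in $A_T$, and $\mathrm{src}(L\cap A_T)=\mathrm{src}(L)$ for all $L\in\mathbb L$.

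In a conflict-free template, replacing $L$ by $L\cap A_T$ does not change the meaning of $\psi_T$, so we assume $L\subseteq A_T$. The *default strategy* $\sigma_T$ chooses uniformly among the available edges of $A_T$. If Even switches to $\sigma_T$ after a history avoiding $P$, then $\psi_T$ holds almost surely. Thus a strategy can be extracted from any conflict-free template at any such moment.

A loop $S$ *violates* $L$ if it visits $\mathrm{src}(L)$ and contains no edge of $L$, that is, if it does not comply with $(\mathrm{out}(\mathrm{src}(L)),L)$. We say that $T$ *allows* $S$ if $S$ avoids $P\cup C$ and violates no live-group. Otherwise $T$ *excludes* $S$. A path $\pi$ satisfies $\psi_T$ iff it avoids $P$ and $T$ allows $\mathrm{Inf}(\pi)$. Whether $S$ is allowed depends only on $S\cap E_\square$, and a loop that is a union of allowed loops is allowed.

## 3. Almost-Sure, Positive, and Optimal Winning Strategy Templates

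The first two criteria below are those of [1]. The third implies both.

**Definition 5.** A template $T$ is *almost-sure*, *positive*, or *optimal winning* if, for all $v,\sigma,\tau$ with $\Pr_v^{\sigma,\tau}[\psi_T]=1$, we have respectively

- $\Pr_v^{\sigma,\tau}[\varphi]=1$ whenever $v\in W_\square$;
- $\Pr_v^{\sigma,\tau}[\varphi]>0$ whenever $v\notin W_\bigcirc$;
- $\Pr_v^{\sigma,\tau}[\varphi]\ge\mathrm{val}(v)$.

Fix one of the three criteria. We call $T$ *sound* if it is conflict-free and winning for this criterion. The following table defines a region $D$ and the *adequate* sets $P$. An EC is *bad* if it is losing and its vertices lie in $D$. The union of two bad ECs sharing a vertex is bad.

| Criterion | $D$ | $P$ is adequate if |
|---|---|---|
| almost-sure | $W_\square$ | $P\supseteq P_{\mathbf 1_{W_\square}}$ |
| positive | $V\setminus W_\bigcirc$ | from no vertex of $D$ can a pair of strategies reach $W_\bigcirc$ with probability 1 without using $P$ |
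| optimal | $V\setminus W_\bigcirc$ | $P\supseteq P_{\mathrm{val}}$ |

**Theorem 6.** *A conflict-free template is sound iff $P$ is adequate and every bad EC is excluded. Given $\mathrm{val}$, this is decidable in polynomial time.*

*Proof.* If a bad EC is allowed, uniform play inside it satisfies $\psi_T$ with probability 1 and $\varphi$ with probability 0. So $T$ is not sound.

Suppose $P$ is not adequate. For the almost-sure and optimal criteria, let Even start with an edge $(u,v)\in P_f\setminus P$, where $f$ is the function in the table. For the positive criterion, let the players reach $W_\bigcirc$ almost surely without using $P$. Afterwards, let them play $\sigma_T$ and $\tau^*$. Then $\psi_T$ holds almost surely, while $\varphi$ has probability at most $\mathrm{val}(v)<f(u)$ in the first case and 0 in the second. So $T$ is not sound.

Conversely, assume both conditions and let $\Pr_v^{\sigma,\tau}[\psi_T]=1$. Almost surely, the play avoids $P$ and $\mathrm{Inf}$ is an allowed EC, hence not bad. Therefore $\Pr_v^{\sigma,\tau}[\varphi]\ge\Pr_v^{\sigma,\tau}[\mathsf{FG}\,D]$. For the almost-sure and optimal criteria, Lemma 2 bounds the right side from below by $f(v)$. For the positive criterion and $v\in D$, adequacy gives $\Pr_v^{\sigma,\tau}[\mathsf G\,D]>0$.

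Adequacy is an inclusion or an almost-sure reachability test. An allowed bad EC is found by Lemma 3 with $K=\mathrm{out}(D)\setminus(P\cup C)$, using the pairs of $\varphi$ and of $\mathbb L$. ∎

Call an edge of Even a *deviation* if $\sigma^*$ does not choose it. Let $T^*$ prohibit $P_{\mathrm{val}}$, make all other deviations co-live, and have no live-groups.

**Corollary 7.** *$T^*$ is sound for all three criteria.*

*Proof.* It is conflict-free, and $P_{\mathrm{val}}$ is adequate for optimal winning. An allowed bad EC would contain no deviation. Playing uniformly inside it, Odd would defeat $\sigma^*$ almost surely from a vertex of positive value. ∎

**Example.** The procedure PositiveTemplate of [1, Sect. 4.1] makes Even's edges inside $V\setminus(W_\square\cup W_\bigcirc)$ co-live and prohibits none of them. This is not sufficient. Let $w,\ell$ be absorbing vertices of Odd, and let the objective be $\mathsf F\,w$. Even moves from $v$ to $r$ or $s$. Random moves uniformly from $r$ to $v$ or $\ell$, and from $s$ to $w$ or $\ell$. The procedure returns $(\emptyset,\emptyset,\{(v,r),(v,s)\})$. Always choosing $r$ reaches $\ell$ almost surely, so it satisfies this template with probability 1 and wins with probability 0, although $\mathrm{val}(v)=1/2$. Every adequate $P$ contains $(v,r)$.

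## 4. Templates Comparison: Permissiveness and Sizes

### 4.1. Permissiveness of Strategy Templates

Let $\mathcal L(T)$ be the set of infinite paths of $G$ satisfying $\psi_T$. In [1], templates are compared by inclusion of these languages. One can also compare strategies. We say that $\sigma$ *follows $T$ from $v$* if $\Pr_v^{\sigma,\tau}[\psi_T]=1$ for all $\tau$. Let $\Sigma(T)$ be the set of strategies that follow $T$ from every vertex.

**Lemma 8.** *Let $T=(P,\mathbb L,C)$ and $T'=(P',\mathbb L',C')$ be conflict-free.*

1. *$\mathcal L(T)\subseteq\mathcal L(T')$ iff $P'\subseteq P$ and $T'$ allows every loop that $T$ allows.*
2. *$\Sigma(T)\subseteq\Sigma(T')$ iff $P'\subseteq P$ and $T'$ allows every EC that $T$ allows.*

*Both inclusions are decidable in polynomial time, and the first implies the second.*

*Proof.* Both "if" directions follow from Sect. 2.2 and 2.3.

If $(u,v)\in P'\setminus P$, let Even take this edge when the history is just $u$, and play $\sigma_T$ otherwise. This strategy lies in $\Sigma(T)\setminus\Sigma(T')$ and generates a path in $\mathcal L(T)\setminus\mathcal L(T')$. If a loop $S$ is allowed by $T$ but not by $T'$, a path inside $S$ with $\mathrm{Inf}=S$ lies in $\mathcal L(T)\setminus\mathcal L(T')$.

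Now let an EC $S$ be allowed by $T$ but not by $T'$. Let $\tau_S$ take the edges of $S$ in round-robin order at each vertex of Odd in $V(S)$. Let $\sigma$ do the same at vertices of Even, provided the play started in $V(S)$ and Odd has so far agreed with $\tau_S$. Otherwise $\sigma$ plays $\sigma_T$. Against any $\tau$, almost every play either switches to $\sigma_T$, or stays in $S$ and uses infinitely often all edges of $S$ leaving $V(\mathrm{Inf})$. In the latter case $\mathrm{Inf}=S$ by strong connectivity. So $\sigma\in\Sigma(T)$, while $\tau_S$ witnesses $\sigma\notin\Sigma(T')$.

Finally, some loop (EC) is allowed by $T$ and excluded by $T'$ iff one of the following holds: a maximal $T$-allowed one meets $P'\cup C'$; or, for some $L'\in\mathbb L'$, a maximal $T$-allowed one inside $E\setminus L'$ visits $\mathrm{src}(L')$. Lemma 3 decides both. ∎

**Definition 9.** A sound template $T$ is *language-maximal* if no sound $T'$ has $\mathcal L(T)\subsetneq\mathcal L(T')$. It is *maximal* if, in addition, no sound $T'$ has $\Sigma(T)\subsetneq\Sigma(T')$.

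### 4.2. Sizes of Strategy Templates

A template can have exponentially many live-groups, so permissiveness might require large templates. It does not.

**Lemma 10.** *Every sound template remains sound after discarding all but at most $k$ suitably chosen live-groups. Consequently, for every sound $T$ there is a language-maximal $T'$ with at most $k$ live-groups and $\mathcal L(T)\subseteq\mathcal L(T')$.*

*Proof.* Start with $K=E\setminus(P\cup C)$. While $K$ contains a bad EC, take a maximal one $M$. By Theorem 6, $M$ violates some $L\in\mathbb L$. Keep $L$, pick $u\in V(M)\cap\mathrm{src}(L)$, and delete $\mathrm{out}(u)$ from $K$. Each round picks a new vertex of Even, so at most $k$ groups are kept.

Let $S$ be a bad EC avoiding $P\cup C$. Consider the first round that deletes an edge of $S$, with its $M,L,u$. At the start of this round, $S$ and $M$ are bad ECs in $K$ sharing $u$, so $S\subseteq M$. Thus $S$ violates $L$. By Theorem 6, the kept groups suffice.

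There are finitely many templates, so some language-maximal one has a language containing $\mathcal L(T)$. Discarding groups from it cannot shrink its language. ∎

The overall size of a template is $|T|=|P|+\sum_{L\in\mathbb L}|L|+|C|$, as in [1].

**Proposition 11.** *Given a conflict-free $T$ and a bound $b$, deciding whether some conflict-free $T'$ has $\mathcal L(T')=\mathcal L(T)$ and $|T'|\le b$ is NP-complete. The problem remains NP-hard if $T'$ need not be conflict-free.*

*Proof.* We may assume $b<|T|$, so membership follows from Lemma 8. We reduce from directed feedback vertex set [18]. For each node $x$ of a digraph $H$, create a vertex $x$ of Even and a vertex $x'$ of Odd. Add an absorbing vertex $z$ of Odd, the edges $(x,x')$, $(x,z)$, $(x',z)$, and an edge $(x',y)$ for each arc $(x,y)$.

For a set $F$ of nodes, let $T_F=(\emptyset,\emptyset,\{(x,x'):x\in F\})$. If $F$ meets every cycle of $H$, then $\mathcal L(T_F)$ is the set of paths reaching $z$. Let $T=T_{V(H)}$. A feedback vertex set of size $b$ then gives an equivalent conflict-free template of size $b$.

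Conversely, let $T'$ be equivalent to $T$, and let $F$ consist of the tails of all edges occurring in $T'$. Then $|F|\le|T'|$. A cycle avoiding $F$ would give a path in $\mathcal L(T')$ that never reaches $z$. ∎

## 5. Maximal Strategy Templates

By Lemmas 8 and 10, an NP oracle can find a strict improvement of a non-maximal template. This alone gives no polynomial bound, because improvements might continue for exponentially many steps. We therefore attach to templates a short numerical *signature* that can be maximized directly.

### 5.1. The Structure of Maximal Templates

Allowed loops are closed under union in every template. In a language-maximal template, excluded loops have a similar property.

**Theorem 12.** *Let $T$ be language-maximal and $u\in V_\square$. If $T$ excludes two loops through $u$, then it excludes their union.*

*Proof.* Let $K=E\setminus(P\cup C)$ and $A(u)=A_T\cap\mathrm{out}(u)$. We define ECs $M_j$ and groups $L_j$ as follows.

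- $M_1$ is the greatest bad EC through $u$ inside $K$.
- $L_j\in\mathbb L$ is a group violated by $M_j$. It exists by Theorem 6.
- $M_{j+1}$ is the greatest bad EC through $u$ inside $M_j$ that does not visit $\mathrm{src}(L_j)$.

We stop as soon as the required EC does not exist. The sets $M_j$ strictly decrease, so we obtain $L_1,\ldots,L_r$ for some $r\ge0$. Put $H_j=L_1\cup\dots\cup L_j$, and let $T^u=(P,\mathbb L^u,C)$ with
$$\mathbb L^u=\{L\cup A(u):L\in\mathbb L\}\cup\{H_1,\ldots,H_r\}.$$
All these groups are contained in $A_T$, so $T^u$ is conflict-free.

*We have $\mathcal L(T)\subseteq\mathcal L(T^u)$.* A loop that violates a union of groups violates one of them, and no loop inside $K$ violates $A(u)$. So $T^u$ allows every loop that $T$ allows.

*The template $T^u$ is sound.* Let $S\subseteq K$ be a bad EC. If $u\notin V(S)$, then $S$ violates some $L\in\mathbb L$, hence also $L\cup A(u)$. If $u\in V(S)$, let $j$ be the largest index with $S\subseteq M_j$. By the choice of $j$, $S$ visits $\mathrm{src}(L_j)$. For each $i\le j$ we have $S\subseteq M_i$, so $S$ contains no edge of $L_i$. Thus $S$ violates $H_j$, and Theorem 6 applies.

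By language-maximality and Lemma 8, $T$ and $T^u$ allow the same loops. Let $S,S'$ be excluded loops through $u$. If either meets $P\cup C$, so does their union. Otherwise both contain an edge of $A(u)$, so they can violate only the groups $H_j$. Say that $S$ violates $H_i$ and $S'$ violates $H_j$, where $i\le j$. Since $H_i\subseteq H_j$, the union $S\cup S'$ contains no edge of $H_i$. It also visits $\mathrm{src}(H_i)$, so it is excluded. ∎

Closure of both accepting and rejecting loops under union is characteristic of parity conditions. Such families are described by alternating chains of loops, an idea of Wagner [15] that also underlies the alternating cycle decomposition [16]. We apply it to templates.

**Definition 13.** Let $T$ be conflict-free, $u\in V_\square$, and let $\mathcal S$ be either the class of loops or the class of ECs. Put $N_0=E$. For $1\le j\le m+1$, let $N_j$ be the union of all members of $\mathcal S$ through $u$, contained in $N_{j-1}$, that $T$ excludes (for odd $j$) or allows (for even $j$). Define the vector of length $m+1$
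$$s(T,u,\mathcal S)=(m-|N_1|,\ |N_2|,\ m-|N_3|,\ |N_4|,\ \ldots).$$
We call $T$ *stratified* if $N_{m+1}=\emptyset$ for all $u$ and both classes. The *signature* of $T$ lists, in this order, the number $m-|P|$, the vectors for ECs, and the vectors for loops, using a fixed order of $V_\square$. Vectors and signatures are compared lexicographically.

**Lemma 14.** *The sets $N_j$ are computable in polynomial time. Every language-maximal template is stratified.*

*Proof.* For even $j$, apply Lemma 3 inside $N_{j-1}\setminus(P\cup C)$. For odd $j$, the set $N_j$ is the union of the following members of $\mathcal S$:

- the greatest one through $u$ inside $N_{j-1}$, if it meets $P\cup C$;
- for each $L\in\mathbb L$, the greatest one through $u$ inside $N_{j-1}\setminus L$, if it visits $\mathrm{src}(L)$.

Let $T$ be language-maximal and $j\geq1$. A non-empty $N_j$ is a loop. It is allowed if $j$ is even, and excluded if $j$ is odd by Theorem 12. So $N_1\supseteq N_2\supseteq\cdots$ decreases strictly until it is empty, which gives $N_{m+1}=\emptyset$. ∎

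**Lemma 15.** *Let $T,T'$ be conflict-free and $T$ stratified. If $\Sigma(T)\subsetneq\Sigma(T')$ or $\mathcal L(T)\subsetneq\mathcal L(T')$, then $T'$ has a strictly larger signature than $T$.*

*Proof.* Fix $u$ and $\mathcal S$, and suppose $T'$ allows every member of $\mathcal S$ that $T$ allows. Let $(N_j)$ and $(N'_j)$ be the two chains.

Suppose the chains first differ at index $j$. Since $N_{j-1}=N'_{j-1}$, we have $N'_j\subsetneq N_j$ if $j$ is odd, and $N'_j\supsetneq N_j$ if $j$ is even. Hence $s(T',u,\mathcal S)>s(T,u,\mathcal S)$.

Suppose the chains coincide. For $S\in\mathcal S$ through $u$, let $j$ be the largest index with $S\subseteq N_j$. As $T$ is stratified, $j\le m$. Since $S\not\subseteq N_{j+1}$, both templates allow $S$ if $j$ is even, and both exclude it if $j$ is odd.

Thus $s(T',u,\mathcal S)\ge s(T,u,\mathcal S)$, strictly so if $T'$ allows an additional member of $\mathcal S$ through $u$. Note also that every excluded loop passes through a vertex of Even.

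Now apply Lemma 8. If $\Sigma(T)\subsetneq\Sigma(T')$, then neither $m-|P|$ nor any EC vector decreases, and one of them increases. These entries come first in the signature. If $\mathcal L(T)\subsetneq\mathcal L(T')$, then no component of the signature decreases, and one increases. ∎

### 5.2. Constructing Maximal Templates

> **MaximalTemplate**$(G,\varphi,\text{criterion},T_0)$, where $T_0$ is sound (by default, $T_0=T^*$)
>
> 1. Compute $\mathrm{val}$ and $\sigma^*$.
> 2. Call $T$ a *candidate* if it is sound, stratified, has at most $k$ live-groups, and satisfies $\Sigma(T_0)\subseteq\Sigma(T)$.
> 3. Find the largest signature of a candidate by binary search.
> 4. Return a candidate with this signature.

**Theorem 16.** *Let $G$ be a stochastic game with a Rabin objective. For each of the almost-sure, positive, and optimal criteria, MaximalTemplate returns a conflict-free winning template $T$ that is maximal, has at most $|V_\square|$ live-groups, and satisfies $\Sigma(T_0)\subseteq\Sigma(T)$. It runs in deterministic polynomial time with an NP oracle.*

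*Proof.* By Lemmas 8, 10, and 14, a candidate exists. Let $T$ be the output. Suppose some sound $T'$ has $\Sigma(T)\subsetneq\Sigma(T')$ or $\mathcal L(T)\subsetneq\mathcal L(T')$. By Lemma 10, we may enlarge the language of $T'$ so that it is language-maximal with at most $k$ live-groups. The strict inclusion persists. Now $T'$ is stratified by Lemma 14, and $\Sigma(T_0)\subseteq\Sigma(T)\subseteq\Sigma(T')$. So $T'$ is a candidate. By Lemma 15 its signature exceeds that of $T$, a contradiction.

Step 1 was discussed after Theorem 1. A candidate is described by $O(km)$ bits. Given $\mathrm{val}$, being a candidate is decidable in polynomial time by Theorem 6 and Lemmas 8 and 14. A signature is computable in polynomial time and has $O(km)$ entries from $\{0,\ldots,m\}$. Hence the existence of a candidate whose signature is at least a given one, and whose description has a given prefix, is an NP question. Steps 3 and 4 need polynomially many such questions. ∎

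If Step 2 requires $\mathcal L(T_0)\subseteq\mathcal L(T)$ instead, the same proof yields a language-maximal template that retains every path of $T_0$.

### 5.3. Hardness of Constructing Maximal Templates

The following reduction is in the style of the forbidden pairs problem [17].

**Theorem 17.** *For each criterion, computing a maximal template is NP-hard, and deciding whether a given sound template is maximal is coNP-hard. This holds for co-Büchi games with $V_\triangle=\emptyset$ in which Even wins from every vertex.*

*Proof.* Take a CNF formula with non-empty clauses $c_1,\ldots,c_n$. For each occurrence $o$ of a literal, create a vertex $x_o$ of Even and a vertex $y_o$ of Odd. Add an absorbing vertex $z$ of Odd and the following edges.

- Add $(x_o,y_o)$ and $(x_o,z)$ for every $o$.
- Add $(y_o,x_{o'})$ whenever $o$ is in $c_i$ and $o'$ is in $c_{i+1}$, where $c_{n+1}=c_1$.
- For complementary occurrences $o$ in $c_i$ and $o'$ in $c_j$ with $i<j$, add a vertex $b_{o,o'}$ of Odd and edges $(y_o,b_{o,o'})$, $(b_{o,o'},x_{o'})$.

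The objective is to visit the $b$-vertices finitely often. Even wins everywhere by moving to $z$. So, for each criterion, every $P$ is adequate and the bad ECs are the loops through a $b$-vertex. Call a loop *proper* if it is not the self-loop at $z$.

Suppose a sound template allows a proper loop $S$. Then $S$ visits no $b$-vertex, so for every clause it visits $x_o$ and $y_o$ for some occurrence $o$ in that clause. Choose one such occurrence per clause. If two chosen occurrences $o,o'$ were complementary, we could add the two edges through $b_{o,o'}$ to $S$. The result would be a bad loop with the same edges of Even, hence allowed, contradicting soundness. So the chosen literals are consistent and the formula is satisfiable.

Conversely, given a satisfying assignment, choose one true occurrence per clause. Let $T_1$ make $(x_o,y_o)$ co-live for each unchosen $o$, with no other constraints. It is conflict-free. A loop through $b_{o,o'}$ uses both $(x_o,y_o)$ and $(x_{o'},y_{o'})$, and one of these is co-live. So $T_1$ is sound, and it allows the proper loop through the chosen occurrences.

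By Lemma 8, a template that allows no proper loop is strictly less permissive than $T_1$. Thus a maximal template allows a proper loop iff the formula is satisfiable. Lemma 3 tests this in polynomial time.

Finally, the template whose only constraint is that all edges $(x_o,y_o)$ are co-live is sound and allows no proper loop. It is maximal iff the formula is unsatisfiable. ∎

Hence maximal templates can be computed in polynomial time iff P = NP.

The same game shows that there need not be a *greatest* sound template. For $(a\vee\neg a)\wedge(a\vee\neg a)$, each of the two assignments gives a loop allowed by some sound template. A template allowing both loops also allows the bad loop of all edges not incident to $z$.

## 6. Complete Strategy Templates

Even a maximal template may therefore miss winning strategies. We now ask whether memory can close this gap. In this section, $\varphi$ is the parity objective of $p$, and $f\in\{\mathrm{val},\mathbf 1_{W_\square}\}$.

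A *monitor* consists of a finite set $Q$ and maps $\iota:V\to Q$ and $\mu:Q\times E\to Q$. Its product with $G$ has vertices $(v,q)$ and edges from $(u,q)$ to $(v,\mu(q,(u,v)))$, with owners and probabilities taken from $G$. A path from $v$ lifts uniquely to a path from $(v,\iota(v))$. A *template with memory* is a template on such a product, evaluated on lifted paths.

A history is *consistent* with $\sigma$ if each move of Even in it has positive probability under $\sigma$.

**Definition 18.** A strategy $\sigma$ *secures $f$ from $v$* if, after every consistent history starting at $v$ and ending at any vertex $w$, it guarantees $\varphi$ with probability at least $f(w)$. A template is *complete for $f$* if, for every $v$, the strategies following it from $v$ are exactly those securing $f$ from $v$.

For $v\in W_\square$, securing $\mathbf 1_{W_\square}$ from $v$ is the same as being almost-sure winning from $v$. Securing $\mathrm{val}$ means remaining optimal throughout the play, including after mistakes of Odd.

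Let $p_f(v)=p(v)$ if $f(v)>0$, and $p_f(v)=2$ otherwise. Let $\varphi_f$ be the parity objective of $p_f$. The next lemma is a variant of the characterization of subgame optimal strategies by Bordais et al. [12].

**Lemma 19.** *A strategy $\sigma$ secures $f$ from $v$ iff, against every $\tau$, the play from $v$ almost surely avoids $P_f$ and satisfies $\varphi_f$. Moreover, every EC without deviations is winning for $\varphi_f$.*

*Proof.* On plays where $f$ is eventually constant, $\varphi_f$ is equivalent to $\mathsf{FG}(f>0)\Rightarrow\varphi$.

Let $\sigma$ secure $f$. Suppose that, after a consistent history ending at $u$, it uses an edge of $P_f$ with positive probability. No successor of $u$ has value above $\mathrm{val}(u)=f(u)$, so Odd holds Even strictly below $f(u)$ by continuing with $\tau^*$. This is impossible, so $P_f$ is avoided and Lemma 2 applies. By Lévy's zero-one law, almost surely
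$$\mathbf 1_\varphi=\lim_t\Pr[\varphi\mid v_0\ldots v_t]\ge\lim_t f(v_t).$$
Hence $\varphi_f$ holds almost surely.

Conversely, take a consistent history $h$ ending at $w$ and any continuation of Odd. Let Odd first play along $h$. Then $h$ has positive probability, so both properties hold almost surely given $h$. By Lemma 2, $\varphi$ has conditional probability at least $f(w)$.

Finally, $\sigma^*$ secures $f$ from every vertex. Against $\sigma^*$, Odd can make any EC without deviations equal to $\mathrm{Inf}$ almost surely. Such an EC is therefore winning for $\varphi_f$. ∎

### 6.1. Templates for One Rabin Pair

Our monitor records the least priority seen since the last deviation. Let $Q=p(V)\cup\{2\}$ and $\iota(v)=p_f(v)$, and put
$$\mu(q,(u,v))=\begin{cases}p_f(v)&\text{if $(u,v)$ is a deviation,}\\ \min\{q,p_f(v)\}&\text{otherwise.}\end{cases}$$
Let $\Delta_q$ be the set of product edges that are copies of deviations and whose tail has memory $q$. Infinitely many deviations cut a path into finite segments, and the memory at each deviation is the least priority of its segment. This gives the following property.

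> $(\ast)$ On a path with infinitely many deviations, the least $p_f$-priority seen infinitely often is the least $q$ such that $\Delta_q$ is used infinitely often.

For $p(V)\subseteq\{1,2,3\}$, we use the following template on the product.

> **CompleteTemplate**$(G,p,f)$
>
> 1. Let $P$ consist of all copies of edges in $P_f$, and let $C=\Delta_1$.
> 2. For each $u\in V_\square$, let $L_u$ consist of all copies of the edge $(u,\sigma^*(u))$, together with all edges of Even outside $P$ whose tail has memory 2.
> 3. Return $(P,\{L_u:u\in V_\square\},C)$.

**Theorem 20.** *If $p(V)\subseteq\{1,2,3\}$, then CompleteTemplate returns a conflict-free template that is complete for $f$. It uses at most three memory states, and at most two for Büchi and co-Büchi objectives. It is computable in polynomial time from $\mathrm{val}$ and $\sigma^*$.*

*Proof.* The bounds are immediate. Copies of edges chosen by $\sigma^*$ lie outside $P\cup C$, and every vertex of $\mathrm{src}(L_u)$ has such a copy in $L_u$. So the template $T$ is conflict-free.

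Let $\pi$ be a path avoiding $P_f$ such that $S=\mathrm{Inf}(\pi)$ is an EC. By Lemma 19, it suffices to show that the lift of $\pi$ satisfies $\psi_T$ iff $\pi$ satisfies $\varphi_f$.

If $\pi$ has finitely many deviations, then $\varphi_f$ holds by Lemma 19. Also $\psi_T$ holds, since Even eventually takes only the edges of $\sigma^*$.

Otherwise, let $q$ be the least $p_f$-priority in $S$, and apply $(\ast)$.

- If $q=1$, then $C$ is used infinitely often, and both formulae fail.
- If $q=2$, then $C$ is used finitely often and $\Delta_2\setminus P$ infinitely often. The latter set is contained in every $L_u$, so both formulae hold.
- If $q=3$, then $\varphi_f$ fails and the memory is eventually always 3. Suppose $\psi_T$ holds. For each vertex $u$ of Even in $S$, the group $L_u$ forces $(u,\sigma^*(u))\in S$. After deleting the deviations from $S$, every vertex thus keeps an outgoing edge, and vertices of Random keep all of theirs. A bottom strongly connected component of the remainder is an EC without deviations whose priorities are all 3. This contradicts Lemma 19, so $\psi_T$ fails. ∎

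### 6.2. Templates for Parity Objectives

A set of priorities can be mapped into $\{1,2,3\}$, weakly preserving order and preserving parity, unless it contains $i<j<l$ with $i,l$ even and $j$ odd. The next theorem shows that this exception is necessary, which completes the classification.

**Theorem 21.** *Let $i<j<l$ with $i,l$ even and $j$ odd. There is a four-vertex game with these priorities and $V_\triangle=\emptyset$ in which no conflict-free template with finite memory is complete, for either choice of $f$.*

*Proof.* Even owns $u$, and Odd owns $y,a,b$. The edges are $(u,u)$, $(u,y)$, $(y,a)$, $(y,b)$, $(a,u)$, $(b,u)$. Let $p(a)=i$, $p(b)=j$, and $p(u)=p(y)=l$. All values are 1.

Suppose $T$ is conflict-free and complete. Given a winning path $\pi$ from $u$, let Even copy $\pi$ while the history is a prefix of it, and take the self-loop otherwise. This strategy secures $f$ from $u$, and Odd can make $\pi$ its outcome. So the lift of every winning path from $u$ satisfies $\psi_T$.

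Let $h$ be a path in the product from $(u,\iota(u))$ to a bottom strongly connected component $B$. This component contains a copy of $a$. Extending $h$ to use every edge of $B$ infinitely often therefore gives a winning path. Hence $h$ avoids $P$, and no edge of $B$ is in $P\cup C$.

Let Even copy $h$ as long as possible and then play $\sigma_T$. This strategy follows $T$ from $u$. Inside $B$, it moves to $y$ with probability $1/2$ at each visit to $u$. If Odd copies $h$ and afterwards always chooses $b$, Even loses almost surely. This contradicts completeness. ∎

In this game, Even must be free to deviate infinitely often as long as $a$ recurs. This calls for a counterpart of the conditional live-groups of [3]. A *conditional co-live group* is a pair $(F,F')$ of sets of Even's edges. It requires that $F$ be used finitely often unless $F'$ is used infinitely often. For conflict-freeness, edges of $F$ count as co-live.

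**Theorem 22.** *Every stochastic parity game with $d$ distinct priorities has a conflict-free template with conditional co-live groups that is complete for $f$ and uses at most $d+1$ memory states. It is computable in polynomial time from $\mathrm{val}$ and $\sigma^*$.*

*Proof.* Use the monitor of Sect. 6.1. Prohibit all copies of edges in $P_f$. For each odd $q\in Q$, add the conditional co-live group $(\Delta_q,\bigcup_{q'<q,\ q'\text{ even}}\Delta_{q'})$. Only deviations are restricted, so the template is conflict-free.

Consider a path avoiding $P_f$ whose $\mathrm{Inf}$ is an EC. If it has finitely many deviations, it satisfies the template and, by Lemma 19, also $\varphi_f$. Otherwise, the groups say that the least $q$ with $\Delta_q$ used infinitely often is even. By $(\ast)$, this is equivalent to $\varphi_f$. Lemma 19 now gives completeness. ∎

## 7. Conclusion

Stochastic Rabin and parity games admit maximal conflict-free templates of polynomial size for almost-sure, positive, and optimal winning. Constructing them is NP-hard and takes polynomial time with an NP oracle. For almost-sure and optimal winning of parity games, finite memory always yields complete conflict-free templates exactly when no odd priority lies between two even ones. Conditional co-live groups remove this restriction.

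Two questions remain open. Our hardness proof uses both the adversary and a co-Büchi condition, so maximal templates without memory might be computable in polynomial time for Markov decision processes or for Büchi objectives. We also do not treat probability thresholds below the value, for which it would be interesting to find maximal versions of the certificates of [4].
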